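# Necessary and sufficient conditions for asymptotic normality of the false discovery proportion under independence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Neuvial (2008) proved a Central Limit Theorem for the False Discovery Proportion (FDP) of a multiple testing procedure. It requires a threshold function that is positive and Hadamard-differentiable at a fixed, smooth, concave distribution function. We replace this sufficient condition by necessary and sufficient ones.

For the Benjamini–Hochberg and Storey–Taylor–Siegmund procedures, the FDP is asymptotically normal, for some centering and scaling, if and only if the number of rejections is equivalent in probability to a deterministic sequence tending to infinity. The independent non-null $p$-values may have an arbitrary common distribution, or different concave ones, varying with the number of tests and at any level of sparsity. In the concave case the condition is the divergence of one explicit number. For the FDP of the Benjamini–Hochberg procedure standardized by its mean and variance, we give an exact condition under any joint law of the non-null $p$-values. For the standard one-stage adaptive procedures, in contrast, Hadamard differentiability turns out to be necessary.

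## 1. Introduction

When many hypotheses are tested together, the usual measure of error is the False Discovery Rate (FDR) of Benjamini and Hochberg [2]. It is the mean of the False Discovery Proportion (FDP). Their procedure, BH95, has been refined into two-stage adaptive procedures such as STS04 [22] and BKY06 [3], and into one-stage adaptive procedures such as FDR08 [12] and BR08 [4]. An experiment yields a single realization of the FDP, so one also needs to know how the FDP is distributed.

Building on Genovese and Wasserman [13], Neuvial [18, Theorem 3.2] obtained a generic Central Limit Theorem (CLT) for the FDP. The non-null $p$-values are independent with a fixed, concave, $C^1$ distribution function. The threshold function must be positive and Hadamard-differentiable at the distribution function of the $p$-values (Condition C.1 of [18]). Izmirlian [15] proved a CLT for BH95 in a fixed mixture model with monotone likelihood ratio, by means of randomly stopped processes. The approach of [18] has been extended to kernel-based plug-in procedures [19] and to dependent test statistics [7, 8, 17]. All these results give sufficient conditions, and all need a positive limiting threshold.

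Exact conditions are known for the law of large numbers. Ferreira and Zwinderman [11] showed that the FDP of BH95 concentrates at its mean if and only if the number of rejections tends to infinity. Ditzhaus and Janssen [9] extended this to adaptive procedures and sparse signals. We prove the corresponding characterizations for the CLT.

The main difficulty is necessity. The FDP is a stopped martingale, and Brownian motion can be Gaussian at a non-constant bounded stopping time [16]. We show that the monotonicity of step-up procedures rules this out.

**Organization of the paper.** Section 2 introduces the model and a factorization of the FDP. Section 3 treats generic procedures, and section 4 gives the exact conditions for specific ones. Section 5 discusses the results, and section 6 contains the proofs.

## 2. Background and notation

### 2.1. Background

**Model.** For each $m$ we observe $p$-values $P_1,\dots,P_m$, whose joint law may depend on $m$. A deterministic number $n=n(m)\ge1$ of the hypotheses are true nulls, and $\pi_m=n/m$. The following condition is always in force.

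**Condition A.1** (Null $p$-values). *The null $p$-values are independent, uniform on $[0,1]$, and independent of the vector of non-null $p$-values.*

Let $V(t)$ and $S(t)$ count the null and non-null $p$-values in $[0,t]$. Put
$$N=V+S,\qquad \widehat{\mathbb G}_m=N/m,\qquad \mu=\mathbb E S,\qquad G_m=\mathbb E\widehat{\mathbb G}_m .$$
A procedure rejects the hypotheses with $P_i\le\widehat\tau$, for a data-dependent threshold $\widehat\tau$. It makes $R_m=N(\widehat\tau)$ rejections, and $\mathsf{FDP}_m=V(\widehat\tau)/(R_m\vee1)$. We write $\rightsquigarrow$ for convergence in distribution, and "w.h.p." for "with probability tending to one".

Some results use one of two further conditions.

**Condition A.2** (Independent array). *We have $\liminf\pi_m>0$, and the non-null $p$-values are independent. For each $m$, either they have a common distribution function, which is arbitrary, or each has its own concave distribution function.*

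**Condition A.3** (Fixed alternative). *We have $n=\pi_0m+O(1)$ with $\pi_0\in(0,1)$. The non-null $p$-values are independent, with an arbitrary distribution function $G_1$ that does not depend on $m$.*

Under Condition A.3 let $G(t)=\pi_0t+(1-\pi_0)G_1(t)$. Donsker's theorem gives $\sqrt m(\widehat{\mathbb G}_m-G)\rightsquigarrow\mathbb Z=\pi_0\mathbb Z_0+(1-\pi_0)\mathbb Z_1$, where
$$\mathbb Z_0=\pi_0^{-1/2}\,\mathbb B_0,\qquad \mathbb Z_1=(1-\pi_0)^{-1/2}\,\mathbb B_1\circ G_1$$
for independent Brownian bridges $\mathbb B_0,\mathbb B_1$. The two scale factors, omitted in [18], account for the sizes of the two groups.

### 2.2. Formalism

For $t\in(0,1]$ define
$$M(t)=\frac{V(t)}{nt},\qquad v(t)=\operatorname{Var}M(t)=\frac{1-t}{nt},\qquad \mathcal F_t=\sigma(P_i\vee t:\ i\le m).$$
As observed in [22], $M$ is a martingale for $(\mathcal F_t)$ as $t$ decreases. We call $\widehat L=m\widehat\tau/(R_m\vee1)$ the *effective level* of the procedure. Whenever $\widehat\tau>0$,
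$$\mathsf{FDP}_m=\pi_m\,\widehat L\,M(\widehat\tau).\tag{2.1}$$
For BH95 at level $\alpha$ we take $\widehat\tau=\alpha(R_m\vee1)/m$, so that $\widehat L=\alpha$.

### 2.3. Overview of main results

Theorem 3.1 shows that the factor $M(\widehat\tau)$ in (2.1) is asymptotically normal as soon as $\widehat\tau$ is relatively stable. This contains the CLT of [18] for the FDP. Theorem 3.3 is a converse for all step-up procedures, with no assumption on the law of the non-null $p$-values.

Our main result is Theorem 4.1. It decides, for every array satisfying Condition A.2, whether *any* normalization makes the FDP of BH95 asymptotically normal. It does the same for STS04 when its cap is inactive. Theorem 4.2 identifies the non-Gaussian limits for a fixed alternative. Theorems 4.3 and 4.4 give exact conditions for FDR08, BR08 and BKY06.

## 3. Asymptotic properties of threshold procedures

### 3.1. Asymptotic FDP without differentiability

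The first result is an application of Anscombe's principle [1], in the spirit of [15].

**Theorem 3.1** (Expansion of the FDP). *Let $\widehat\tau$ be any threshold.*

*(i) Suppose that $\widehat\tau/t_m\to1$ in probability, where $nt_m\to\infty$ and $\limsup t_m<1$. Then w.h.p.*
$$\mathsf{FDP}_m=\pi_m\widehat L\Big(1+\sqrt{v(t_m)}\,\big(\xi_m+o_P(1)\big)\Big),\qquad \xi_m=\frac{M(t_m)-1}{\sqrt{v(t_m)}}\rightsquigarrow\mathcal N(0,1).$$

*(ii) Suppose that $\pi_m\to\pi_0>0$, and that $\widehat\tau\to\tau^\star\in(0,1]$ and $\widehat L\to L^\star<\infty$ in probability. Then the FDR tends to $\pi_0L^\star$, and*
$$\mathsf{FDP}_m=\pi_m\widehat L+\pi_0L^\star\big(M(\tau^\star)-1\big)+o_P(m^{-1/2}).$$

*Remark* 3.2. In the setting of [18], let $\widehat\tau=\mathcal T(\widehat{\mathbb G}_m)$ and $\mathsf p(t)=\pi_0t/G(t)$. Condition C.1 and the chain rule give
$$\pi_0\sqrt m(\widehat L-L^\star)\rightsquigarrow\dot{\mathsf p}(\tau^\star)\dot{\mathcal T}_G(\mathbb Z)-\mathsf p(\tau^\star)\mathbb Z(\tau^\star)/G(\tau^\star).$$
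Adding $\mathsf p(\tau^\star)\mathbb Z_0(\tau^\star)/\tau^\star$, as in (ii), yields the limit variable of [18, Theorem 3.2]. Thus differentiability matters only through the effective level.

### 3.2. A converse for monotone procedures

**Condition A.4** (Monotone stopping rule). *There is a $\lambda<1$ such that, for each $m$, the threshold $\widehat\tau$ takes finitely many values, all in $(0,\lambda]$. It is non-increasing in each $p$-value, and $\{\widehat\tau\ge t\}\in\mathcal F_t$ for all $t$.*

Every step-up procedure with critical values $0<c_1\le\dots\le c_m\le\lambda$ satisfies this condition, with $\widehat\tau=c_{R_m\vee1}$.

**Theorem 3.3** (Exact condition under standardization). *Under Condition A.4, $\mathbb EM(\widehat\tau)=1$. With $\omega_m^2=\operatorname{Var}M(\widehat\tau)$,*
$$\frac{M(\widehat\tau)-1}{\omega_m}\rightsquigarrow\mathcal N(0,1)\quad\Longleftrightarrow\quad \omega_m\to0\ \text{ and }\ \frac{v(\widehat\tau)}{\omega_m^2}\xrightarrow{P}1 .$$

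By (2.1), this specializes as follows.

**Corollary 3.4.** *Apply BH95 at levels $0<\alpha_m\le\lambda<1$, and let $q_m=\pi_m\alpha_m$ be its FDR. For any joint law of the non-null $p$-values, $(\mathsf{FDP}_m-q_m)/\sqrt{\operatorname{Var}\mathsf{FDP}_m}\rightsquigarrow\mathcal N(0,1)$ if and only if*
$$\operatorname{Var}\mathsf{FDP}_m=o(q_m^2)\qquad\text{and}\qquad\frac{q_m}{\operatorname{Var}\mathsf{FDP}_m}\Big(\frac1{R_m\vee1}-\frac{\alpha_m}m\Big)\xrightarrow{P}1 .$$

The variance can be dominated by rare events, so it is natural to allow any centering and scaling. Some assumption on the non-null $p$-values is then unavoidable.

**Proposition 3.5.** *There is a model satisfying Condition A.1 in which the FDP of BH95 is asymptotically normal after centering and scaling, although there is no deterministic sequence $k_m$ with $R_m/k_m\to1$ in probability.*

## 4. Results for procedures of interest

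### 4.1. Procedures BH95 and STS04

Fix $\alpha,\lambda\in(0,1)$. Both procedures have a threshold of the form
$$\widehat\tau=\max\big\{u\in[0,\lambda]:\ N(u)\vee1\ge mu/\widehat A\big\}.\tag{4.1}$$
Using $N\vee1$ in place of $N$ does not change the rejected set. The level $\widehat A$ and two associated constants are as follows.

- For BH95, $\widehat A=A_m=\alpha$ and $\beta_m=0$. Here $\lambda$ is any number in $(\alpha,1)$.
- For STS04($\lambda$),
$$\widehat A=\frac{\alpha(1-\lambda)}{1+\frac1m-\widehat{\mathbb G}_m(\lambda)},\qquad \beta_m=\frac1{1-G_m(\lambda)},\qquad A_m=\alpha(1-\lambda)\beta_m .$$

**Condition A.5** (Inactive cap). $\limsup A_mG_m(\lambda)<\lambda$.

This is automatic for BH95. For STS04 it is the strict form of Condition C.9 of [18]. Put
$$q_m=\pi_mA_m,\qquad \tau_m^\star=\max\{t\le\lambda:G_m(t)\ge t/A_m\},\qquad \Delta_m=\max_{t\le\lambda}\big(G_m(t)-t/A_m\big).$$

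**Theorem 4.1** (Exact condition under any normalization). *Under Conditions A.2 and A.5, the following are equivalent for BH95 and for STS04($\lambda$):*

*(i) $(\mathsf{FDP}_m-a_m)/b_m\rightsquigarrow\mathcal N(0,1)$ for some deterministic $a_m\in\mathbb R$ and $b_m>0$;*

*(ii) $R_m/k_m\to1$ in probability for some deterministic $k_m\to\infty$.*

*If the functions $G_m$ are concave, these are also equivalent to*

*(iii) $m\Delta_m^2/\tau_m^\star\to\infty$, with the convention $0/0=0$.*

*When (ii) holds, $\widehat\tau/\tau_m^\star\to1$ in probability, and one may take $a_m=q_m$ and*
$$b_m^2=q_m^2\Big(v(\tau_m^\star)+\frac{2\beta_m(1-\lambda)}m+\beta_m^2\operatorname{Var}\widehat{\mathbb G}_m(\lambda)\Big).\tag{4.2}$$

No derivative appears, and both $1-\pi_m$ and $\tau_m^\star$ may tend to $0$. For instance, (iii) settles the case of independent one-sided Gaussian tests with any array of positive non-null means. The theorem also shows that whenever the FDP of BH95 has a normal approximation, it has this one:
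$$\sqrt{R_m}\;\frac{\mathsf{FDP}_m-\pi_m\alpha}{\sqrt{\pi_m\alpha(1-\alpha R_m/m)}}\rightsquigarrow\mathcal N(0,1).$$

For a fixed alternative the condition is explicit even without concavity. Let $A$, $\beta$ and $q$ be the limits of $A_m$, $\beta_m$ and $q_m$. Set
$$\tau_-=\sup\{t\le\lambda:G(t)>t/A\},\qquad \tau_+=\max\{t\le\lambda:G(t)\ge t/A\},$$
with $\sup\emptyset=0$, and let $\mathcal C=\{t\in[\tau_-,\lambda]:G(t)=t/A\}$. For BH95, these two points are known to bracket the limiting threshold [11, Theorem 3.1].

**Theorem 4.2** (Arbitrary fixed alternative). *Assume Conditions A.3 and A.5.*

*(i) The FDP is asymptotically normal for some centering and scaling if and only if $0<\tau_-=\tau_+$.*

*(ii) Whenever $\tau_->0$,*
$$\sqrt m(\mathsf{FDP}_m-q)\rightsquigarrow q\Big(\frac{\mathbb Z_0(\tau_\infty)}{\tau_\infty}+\beta\,\mathbb Z(\lambda)\Big),$$
*where $\tau_\infty=\sup\big(\{\tau_-\}\cup\{t\in\mathcal C:\mathbb Z(t)+\beta t\,\mathbb Z(\lambda)/A>0\}\big)$.*

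The CLT therefore holds at kinks and at tangential crossings, where Condition C.1 fails. For concave $G$, the condition in (i) says that $A$ exceeds the critical value $\lim_{t\downarrow0}t/G(t)$ of Chi [5]. At or below that value, no normalization gives a normal limit.

### 4.2. One-stage adaptive procedures

Let $r$ be a continuous increasing rejection curve on $[0,\lambda]$, with $r(0)=0$ and $\lambda<1$. Define
$$\mathcal U_r(F)=\sup\{u\in[0,\lambda]:F(u)\ge r(u)\},\qquad Q(\varepsilon)=\mathcal U_r(G+\varepsilon)\quad(\varepsilon\in\mathbb R).$$
Procedures FDR08($\lambda$) and BR08($\lambda$), in the form studied in [18], use $\widehat\tau=\mathcal U_r(\widehat{\mathbb G}_m)$ with $r(u)=u/(\ell_0+\ell_1u)$. The pair $(\ell_0,\ell_1)$ is $(\alpha,1-\alpha)$ for the first procedure and $(\alpha(1-\lambda),1)$ for the second.

**Theorem 4.3** (Necessity of differentiability). *Assume Condition A.3, $Q(0)>0$ and $G(\lambda)<r(\lambda)$. For FDR08($\lambda$) and BR08($\lambda$), the following are equivalent:*

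*(i) $\sqrt m(\mathsf{FDP}_m-a_m)$ has a non-degenerate normal limit for some deterministic $a_m$;*

*(ii) $Q$ is differentiable at $0$;*

*(iii) $\mathcal U_r$ is Hadamard-differentiable at $G$, tangentially to $C[0,1]$.*

### 4.3. Procedure BKY06

Procedure BKY06($\lambda$) first computes $\widehat u=\mathcal U_r(\widehat{\mathbb G}_m)$ for $r(u)=u/\lambda$. It then applies BH95 at level $f(\widehat u)$, where $f(u)=\alpha(1-\lambda)/(1-u/\lambda)$. Let $u^\star=\mathcal U_r(G)$.

**Theorem 4.4** (Exact condition for BKY06). *Assume Condition A.3 with $G$ concave. Suppose that $f(u^\star)<1$, and that both $\lambda$ and $f(u^\star)$ exceed $\lim_{t\downarrow0}t/G(t)$. Then $\sqrt m(\mathsf{FDP}_m-a_m)$ has a non-degenerate normal limit for some deterministic $a_m$ if and only if $G$ is differentiable at $u^\star$.*

Smoothness is needed at the first-stage threshold, and plays no role at the final one.

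## 5. Concluding remarks

**Regularity conditions.** The factorization (2.1) explains the differences between procedures. If the effective level does not involve a crossing point, stability of the threshold is the exact condition. If it is an increasing function of a crossing point, that crossing must be differentiable.

| Procedure | Effective level depends on | Exact condition |
|---|---|---|
| BH95 | nothing | $R_m/k_m\to1$, with $k_m\to\infty$ |
| STS04 | $\widehat{\mathbb G}_m(\lambda)$ | $R_m/k_m\to1$, with $k_m\to\infty$ |
| FDR08, BR08 | the final threshold | $Q$ differentiable at $0$ |
| BKY06 | the first-stage threshold | $G$ differentiable at $u^\star$ |

**Remaining cases.** The first two rows hold for triangular arrays and any scaling. The last two are proved only for a fixed alternative, a positive limiting threshold and the scaling $\sqrt m$. The converse results use the independence of the null $p$-values, and we make no claim under dependence.

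## 6. Proof of main results

We use three classical results.

- *Harris' inequality* [14]. Two events that are both increasing, or both decreasing, in a family of independent real variables are non-negatively correlated.
- *Cramér's theorem* [6]. If a sum of two independent variables is normal, then each is normal, possibly degenerate.
- *The martingale invariance principle* [10, Theorem 7.1.4]. Square-integrable martingales started at $0$ converge to Brownian motion if their jumps vanish uniformly on compact sets, and their predictable brackets are continuous and converge in probability to $s$ at each time $s$.

### 6.1. Asymptotic FDP: general thresholds

For $t'<t$, the conditional law of $V(t')$ given $\mathcal F_t$ is binomial with parameters $V(t)$ and $t'/t$. Hence
$$\mathbb E[M(t')\mid\mathcal F_t]=M(t),\qquad \operatorname{Var}(M(t')\mid\mathcal F_t)=M(t)\big(v(t')-v(t)\big).\tag{6.1}$$

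**Lemma 6.1.** *(a) If $n\widehat\tau\to\infty$ in probability, then $M(\widehat\tau)\to1$ in probability.*

*(b) If $v(\widehat\tau)-v(t_m)=o_P(d_m^2)$, then $M(\widehat\tau)-M(t_m)=o_P(d_m)$.*

*(c) Let $d_m\to0$ with $\liminf nd_m^2>0$, and define $t(s)$ by $v(t(s))=sd_m^2$. Then $W_m(s)=(M(t(s))-1)/d_m$ converges in distribution, locally uniformly, to a standard Brownian motion.*

*Proof.* By (6.1) and Doob's inequality,
$$\mathbb P\Big(\sup_{nt\ge K}|M(t)-1|>\eta\Big)\le\frac1{K\eta^2},\qquad
\mathbb P\Big(\sup_{|v(t)-v(t_m)|\le\delta d_m^2}|M(t)-M(t_m)|>2\eta d_m\Big)\le\frac{2\delta}{\eta^2}.$$
This gives (a) and (b).

For (c), a jump of $W_m$ at time $s$ has size $1/(nd_m)+sd_m$, which tends to $0$ locally uniformly. We may therefore work with its right-continuous version. By (6.1), its bracket is $\int_0^sM(t(x))\,dx$. This tends to $s$, because $\mathbb E|M(t(x))-1|\le d_m\sqrt x$. The invariance principle applies. □

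*Proof of Theorem 3.1.* In (i), $v(\widehat\tau)/v(t_m)\to1$ in probability. Apply (2.1), Lemma 6.1(b) with $d_m^2=v(t_m)$, and the binomial CLT. In (ii), apply (2.1) and Lemma 6.1(b) with $d_m=m^{-1/2}$. The FDR converges because the FDP is bounded. □

The next proposition is the core of the converse results.

**Proposition 6.2** (A Gaussian limit forces a deterministic time). *Assume Condition A.4, and let $d_m\to0$ with $\liminf nd_m^2>0$. Let $Y_m=0$ or, if all the $p$-values are independent, let $Y_m$ be any $\mathcal F_\lambda$-measurable non-increasing function of them. Suppose that, for some $c,\Gamma\ge0$ and $\gamma\in\mathbb R$,*
$$Y_m+\frac{M(\lambda)-1}{d_m}\rightsquigarrow\mathcal N(0,c),\qquad Y_m+\frac{M(\widehat\tau)-1}{d_m}\rightsquigarrow\mathcal N(\gamma,\Gamma),$$
*and that $\sigma_m=(v(\widehat\tau)-v(\lambda))/d_m^2\rightsquigarrow\sigma$ with $\mathbb E\sigma<\infty$. Then $\gamma=0$, and $\sigma=\Gamma-c$ almost surely.*

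*Proof.* Define $t_s$ by $v(t_s)=v(\lambda)+sd_m^2$, and put $B_m(s)=Y_m+(M(t_s)-1)/d_m$. The sequence $v(\lambda)/d_m^2$ is bounded. By Lemma 6.1(c), along a subsequence $(B_m,\sigma_m)\rightsquigarrow(B,\sigma)$, where $B(0)\sim\mathcal N(0,c)$ and $B-B(0)$ is a Brownian motion. Since $B$ is continuous, $B(\sigma)\sim\mathcal N(\gamma,\Gamma)$.

*Step 1: $\sigma$ is a stopping time.* The variables $\sigma_m\wedge s$ and $B_m(x)$, $x\le s$, are $\mathcal F_{t_s}$-measurable. So, for $s'>s$, any bounded continuous function of finitely many of them is orthogonal to $B_m(s')-B_m(s)$. This increment has second moment $s'-s$, so orthogonality passes to the limit.

Thus $B$ is a continuous martingale for the filtration generated by $(B(s),\sigma\wedge s)$, and for its right-continuous version. In the latter, $\sigma$ is a stopping time, and $B-B(0)$ is a Brownian motion by Lévy's characterization. As $\mathbb E\sigma<\infty$, the martingale $B(\cdot\wedge\sigma)$ is bounded in $L^2$. Wald's identities give
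$$\gamma=0,\qquad \Gamma=c+\mathbb E\sigma .$$

*Step 2: survival favors low values.* The events $\{\sigma_m>s\}=\{\widehat\tau<t_s\}$ and $\{B_m(s)\le x\}$ are increasing in the $p$-values. By Harris' inequality they are non-negatively correlated. When $Y_m=0$, we apply the inequality conditionally on the non-null $p$-values, of which the second event is independent. Hence, for every $s>0$ that is not an atom of $\sigma$,
$$\mathbb P(\sigma>s,\ B(s)\le x)\ge\mathbb P(\sigma>s)\,\mathbb P(B(s)\le x)\qquad(x\in\mathbb R).\tag{6.2}$$

*Step 3: comparison of left tails.* Let $\theta>0$. Apply the conditional Jensen inequality at time $s$, and then integrate (6.2) against $\theta e^{-\theta x}dx$:
$$e^{\theta^2(c+\mathbb E\sigma)/2}=\mathbb Ee^{-\theta B(\sigma)}\ge\mathbb E\big[e^{-\theta B(s)}\mathbf 1_{\sigma>s}\big]\ge\mathbb P(\sigma>s)\,e^{\theta^2(c+s)/2}.$$
Letting $\theta\to\infty$ shows that $\mathbb P(\sigma>s)=0$ for $s>\mathbb E\sigma$. So $\sigma\le\mathbb E\sigma$ almost surely, and $\sigma$ is constant. □

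*Proof of Theorem 3.3.* Let $t_1>\dots>t_J$ be the possible values of $\widehat\tau$, and let $t_0=1$. Then
$$M(\widehat\tau)-1=\sum_j\mathbf 1_{\widehat\tau<t_{j-1}}\big(M(t_j)-M(t_{j-1})\big)$$
is a sum of martingale differences, so $\mathbb EM(\widehat\tau)=1$. By (6.1) and optional stopping,
$$\omega_m^2=\sum_j\mathbb E\big[\mathbf 1_{\widehat\tau<t_{j-1}}M(t_{j-1})\big]\big(v(t_j)-v(t_{j-1})\big)=\mathbb E\big[M(\widehat\tau)v(\widehat\tau)\big]\ge v(\lambda).\tag{6.3}$$
For BH95, this is a form of the variance formula in [9, 11]. It shows that $\liminf n\omega_m^2>0$. The implication from right to left now follows from Lemma 6.1(b) and (c) with $d_m=\omega_m$.

Conversely, assume the normal limit. Since $(M(\widehat\tau)-1)/\omega_m\ge-1/\omega_m$, we have $\omega_m\to0$, and so $M(\widehat\tau)\to1$ in probability. By (6.3) and Fatou's lemma, $v(\widehat\tau)/\omega_m^2$ is tight and each of its limit laws has mean at most $1$. Take a subsequence along which it converges and $v(\lambda)/\omega_m^2\to c$. Proposition 6.2, with $d_m=\omega_m$ and $Y_m=0$, shows that the limit is $c+(1-c)=1$. □

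*Proof of Proposition 3.5.* Take $n=\lfloor m/2\rfloor$ and $q_m=\pi_m\alpha$. Let $\xi$ be a standard normal variable truncated at $\pm\log m$, independent of the null $p$-values. Put $\phi=q_m+m^{-1/4}+m^{-1/3}\xi$. Place the non-null $p$-values so that
$$S(\alpha k/m)=\min\big(m-n,\lfloor(1-\phi)k\rfloor\big),\qquad1\le k\le m .$$
For $N(\alpha k/m)\ge k$ it is necessary that $V(\alpha k/m)\ge\phi k$. This is also sufficient if $k\le m^{0.6}$ and $m$ is large. By Doob's inequality, $R_m\le m^{0.6}$ w.h.p.

Fix $0.4<\gamma_1<\dots<\gamma_J<0.5$. At the indices $k=\lfloor m^{\gamma_j}\rfloor$, the standardized variables $V(\alpha k/m)$ are asymptotically independent and standard normal, while $(\phi-q_m)\sqrt k\to0$. Thus $\liminf\mathbb P(R_m\ge m^{0.4})\ge1-2^{-J}$ for every $J$.

Hence w.h.p. $\mathsf{FDP}_m=\lceil\phi R_m\rceil/R_m=\phi+O(m^{-0.4})$, and $m^{1/3}(\mathsf{FDP}_m-q_m-m^{-1/4})\rightsquigarrow\mathcal N(0,1)$. In particular $\mathbb P(\mathsf{FDP}_m>q_m)\to1$. If $R_m/k_m\to1$, Theorem 3.1(i) would make this limit $1/2$. □

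### 6.2. Asymptotic FDP: procedures BH95 and STS04

Conditions A.2 and A.5 are in force in this subsection. The threshold (4.1) satisfies Condition A.4. The sequences $\beta_m$, $A_m$ and $1/A_m$ are bounded, $q_m$ stays in a compact subset of $(0,1)$, and
$$\widehat A/A_m-1=\beta_m\big(\widehat{\mathbb G}_m(\lambda)-G_m(\lambda)\big)+O_P(1/m)=O_P(m^{-1/2}).\tag{6.4}$$
By Condition A.5, $\widehat\tau<\lambda$ w.h.p. On that event, right-continuity of $N$ gives, with $\widehat q=\pi_m\widehat A$,
$$R_m\vee1=n\widehat\tau/\widehat q,\qquad \mathsf{FDP}_m=\widehat q\,M(\widehat\tau).\tag{6.5}$$
We also use the bounds
$$\mathbb E\sup_{u\le t}|S(u)-\mu(u)|^2\le16\mu(t),\qquad \mathbb E\sup_{u\le t}|N(u)-mG_m(u)|^2\le16\,mG_m(t).\tag{6.6}$$
To obtain them, symmetrize with independent random signs, which costs a factor $4$. Given the $p$-values, the symmetrized process consists of partial sums of the signs, and Doob's inequality costs another factor $4$.

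#### 6.2.1. A small threshold prevents concentration

Proposition 6.2 needs an integrable limiting time. Under an arbitrary scaling, this comes from the next lemma. Step 2 of its proof uses a Poisson version of the conditional binomial law of the number of false rejections, known in the mixture model [20].

**Lemma 6.3.** *Suppose that $R_m\to\infty$ in probability. There are constants $\varepsilon,C>0$ such that, for all deterministic $a_m$ and $u_m>0$ with $|a_m-q_m|\le u_m$,*
$$\mathbb P(n\widehat\tau\le u_m^{-2})\le C\,\mathbb P(|\mathsf{FDP}_m-a_m|>\varepsilon u_m)+o(1).$$

*Proof.* We drop the index $m$ from $a_m,u_m,q_m$, and put $\kappa=(1-q)/q$. No constant below depends on $a$, $u$ or $\varepsilon\in(0,1)$.

By (6.5) and Lemma 6.1(a), $n\widehat\tau\to\infty$ and $\mathsf{FDP}_m-q\to0$ in probability, and w.h.p.
$$S(\widehat\tau)=n\widehat\tau\big(1/\widehat q-M(\widehat\tau)\big)=\kappa n\widehat\tau\,(1+o_P(1)).$$
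Applying (6.6) on the intervals $\{\mu\le2^j\}$ and summing over $j$ gives $\sup_t|S(t)-\mu(t)|/(1+\mu(t))^{3/4}=O_P(1)$. Hence $S(\widehat\tau)/\mu(\widehat\tau)\to1$. So, for some $\nu_m\to\infty$, the threshold lies w.h.p. in the deterministic set
$$\mathcal S=\{t<\lambda:\ nt\ge\nu_m,\ \ 0.9\,\kappa nt\le\mu(t)\le1.1\,\kappa nt\}.$$

We need only consider those $m$ for which $\{t\in\mathcal S:nt\le u^{-2}\}$ is non-empty. Let $t_1$ be the supremum of this set, and put
$$t_2=t_1/8,\qquad E=\{\widehat\tau\le t_1\}\in\mathcal F_{t_1}.$$
Then $\nu_m\le nt_1\le u^{-2}$ and $\mu(t_1)\ge0.9\,\kappa nt_1$. It suffices to bound $\mathbb P(E)$.

*Step 1: stopping above $t_2$.* Let $w=(nt_1)^{-1/2}$, so that $w\ge u\vee m^{-1/2}$ and $w\to0$. By (6.4), there is a $c_1$ such that $D_1=\{\widehat q\le q(1+c_1w)\}$ has probability at least $1/2$ for large $m$. Choose a constant $c_2\ge c_1+2/q$, and let
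$$D_2=\{M(t)\le1-c_2w\ \text{ for all }t\in[t_2,t_1]\}.$$
On $[t_2,t_1]$ we have $v(t)/w^2\in[1-\lambda,8]$. Brownian motion stays below $-c_2$ on this time interval with positive probability. So Lemma 6.1(c) bounds $\mathbb P(D_2)$ from below.

The events $E,D_1,D_2$ are increasing. By Harris' inequality, $\mathbb P(E\cap D_1\cap D_2)\ge c_0\mathbb P(E)$ for a constant $c_0>0$ and large $m$. On this intersection, if $t_2<\widehat\tau<\lambda$, then (6.5) gives $\mathsf{FDP}_m\le q-2w\le a-u$. Therefore
$$c_0\mathbb P(E)\le\mathbb P(|\mathsf{FDP}_m-a|>\varepsilon u)+\mathbb P(\widehat\tau\le t_2)+o(1).\tag{6.7}$$

*Step 2: stopping below $t_2$.* We show that the event
$$E'=\{\widehat\tau\in\mathcal S,\ \ \widehat\tau\le t_2,\ \ \mathsf{FDP}_m\ge q/2,\ \ |\mathsf{FDP}_m-a|\le\varepsilon u\}$$
satisfies
$$\mathbb P(E')\le C_1\varepsilon\,\mathbb P(E)+o(1).\tag{6.8}$$
We may assume that $\mathcal S$ meets $(0,t_2]$. Let $J$ be the union of the intervals $[0,t]$ over $t\in\mathcal S\cap(0,t_2]$.

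We shall declare some $p$-values *free*, including all null $p$-values in $J$. Let $\mathcal G$ be generated by the set of free indices and by the values of the other $p$-values. The construction will have three properties.

1. $\mathcal F_{t_1}\subset\mathcal G$.
2. Given $\mathcal G$, the free null and the free non-null $p$-values form two independent i.i.d. samples. Each free $p$-value falls in $J$ with probability at most $1/2$.
3. W.h.p., for all $t\in\mathcal S\cap J$, the conditional mean numbers of free null and free non-null $p$-values in $[0,t]$ have a ratio between two positive constants.

If the non-null $p$-values are identically distributed, declare free all $p$-values in $[0,t_1]$. Property 2 holds because $\mu(t)\le1.1\,\kappa nt_1/8\le\mu(t_1)/2$ on $J$. The ratio in property 3 is
$$M(t_1)\cdot\frac{\mu(t_1)}{S(t_1)}\cdot\frac{nt}{\mu(t)},$$
and its first two factors tend to $1$.

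If they have concave distribution functions $F_i$, put $t'=t_1/4$ and $g_i=(F_i(t_1)-F_i(t'))/(t_1-t')$. The measure $dF_i$ dominates $g_i\,dt$ on $(0,t']$. On an enlarged probability space we may therefore mark each non-null $p$-value independently, with probability $g_it'$, in such a way that a marked $p$-value is uniform on $[0,t']$. Declare free the marked $p$-values and the null $p$-values in $[0,t']$. Properties 1 and 2 are clear. Since $\mu(t)/t$ is non-increasing and $\mathcal S$ has a point below $t'$, we have $\mu(t')\le1.1\,\kappa nt'$. It follows that $\kappa n/2\le\sum_ig_i\le2\kappa n$. Both free samples thus have size of order $nt'$ w.h.p., which gives property 3.

Now condition on $\mathcal G$. Assume that $E$ occurs, that the bounds of property 3 hold, and that $\widehat q\in[q/2,1]$. Put $x_k=\widehat Ak/m$. Let $k'$ be $k$ minus the number of non-free $p$-values in $[0,x_k]$. Call $k$ *admissible* if $x_k\in\mathcal S\cap J$ and $k'\ge qk/2$. An admissible $k$ satisfies $\nu_m\le k\le2/(qu^2)$.

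Let $R'$ be the largest $k$ with $x_k\in J$ and $N(x_k)\ge k$. On $E'$ we have $R'=R_m$. So $E'$ is contained in the disjoint union, over admissible $k$, of the events
$$\{R'=k=N(x_k)\}\cap\{|V(x_k)-ak|\le\varepsilon uk\}.\tag{6.9}$$
These events involve only the points in $J$.

Replace the restrictions to $J$ of the two free samples by independent Poisson processes with the same mean measures. The original law is at most an absolute constant times the new one. Indeed, the two laws agree given the numbers of points, and for $K\ge1$ and $p\le1/2$ Stirling's formula bounds the ratio
$$\frac{\mathbb P(\mathrm{Bin}(K,p)=j)}{\mathbb P(\mathrm{Poi}(Kp)=j)}=\frac{\mathbb P(\mathrm{Poi}(K(1-p))=K-j)}{\mathbb P(\mathrm{Poi}(K)=K)}.$$

The first event in (6.9) depends only on the total count in $[0,x_k]$ and on the points of $J$ above $x_k$. Under the Poisson law and given this event, $V(x_k)$ is therefore $\mathrm{Bin}(k',p_k)$. By property 3, $p_k$ is bounded away from $0$ and $1$, so each atom of this law is $O(k^{-1/2})$. The second event in (6.9) thus has conditional probability
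$$O\big((2\varepsilon uk+1)k^{-1/2}\big)=O(\varepsilon+\nu_m^{-1/2}).$$
Summing over $k$, and using $E'\subset E\in\mathcal G$, proves (6.8).

*Step 3: conclusion.* By (6.7) and (6.8),
$$(c_0-C_1\varepsilon)\,\mathbb P(E)\le2\,\mathbb P(|\mathsf{FDP}_m-a|>\varepsilon u)+o(1).$$
Take $\varepsilon=\min(1/2,c_0/(2C_1))$. □

#### 6.2.2. Location of a stable threshold

Let $h_m(t)=m(G_m(t)-t/A_m)$. Then
$$N(t)-mt/\widehat A=h_m(t)+\big(V(t)-nt\big)+\big(S(t)-\mu(t)\big)+mt\big(1/A_m-1/\widehat A\big).\tag{6.10}$$
For large $m$, Condition A.5 gives $\tau_m^\star<\lambda$, and hence $h_m(\tau_m^\star)=0$.

**Lemma 6.4.** *Suppose that $\widehat\tau/t_m\to1$ in probability and $mt_m\to\infty$.*

*(a) For $\varepsilon\in(0,1)$ and $I_m=[(1-\varepsilon)t_m,(1+\varepsilon)t_m]\cap[0,\lambda]$, we have $\sup_{I_m}h_m/\sqrt{mt_m}\to\infty$.*

*(b) If $t_m'\le\lambda$ and $h_m(t'_m)=O(1)$, then $\limsup t_m'/t_m\le1$.*

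*In particular, $\tau_m^\star/t_m\to1$.*

*Proof.* (a) Otherwise, along a subsequence, $h_m\le C\sqrt{mt_m}$ on $I_m$, and so $\mu=O(mt_m)$ there. By (6.4) and (6.6), if $C'$ is large, each of the last two terms of (6.10) is at most $C'\sqrt{mt_m}$ throughout $I_m$ with probability at least $1/2$. By Lemma 6.1(c) with $d_m=(nt_m)^{-1/2}$, the event
$$V(t)-nt<-(C+2C')\sqrt{mt_m}\quad\text{for all }t\in I_m$$
has probability bounded away from $0$.

These three events are increasing, so their intersection also has probability bounded away from $0$. On it, (6.10) is negative throughout $I_m$. But w.h.p. $\widehat\tau\in I_m$ and (6.10) vanishes at $\widehat\tau$, a contradiction.

(b) Otherwise $t_m'\ge(1+\varepsilon)t_m$ along a subsequence, for some $\varepsilon>0$. At $t'_m$, each of the last two terms of (6.10) is at least $-C'\sqrt{mt_m'}$ with probability at least $1/2$. The term $V(t'_m)-nt_m'$ exceeds $3C'\sqrt{mt'_m}$ with probability bounded away from $0$. These events are decreasing, so $\mathbb P(\widehat\tau\ge t'_m)$ is bounded away from $0$. This is again a contradiction.

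The last assertion follows from (a), and from (b) with $t_m'=\tau_m^\star$. □

#### 6.2.3. Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* By (6.4) and (6.5), assertion (ii) means that $\widehat\tau/t_m\to1$ in probability for some $t_m$ with $mt_m\to\infty$.

*(i) implies (ii).* On $\{R_m\le K\}$ the FDP takes at most $(K+1)^2$ values. The limit law has no atoms, so $R_m\to\infty$ in probability. Then $\mathsf{FDP}_m-q_m\to0$ in probability, and (i) forces
$$d_m=(|a_m-q_m|+b_m)/q_m\to0 .$$
Apply Lemma 6.3 with $u_m=xd_m$, for $x\ge1$. Since $v(t)\le1/(nt)$ and $d_m\ge b_m$,
$$\limsup_m\mathbb P\big(v(\widehat\tau)\ge x^2d_m^2\big)\le C\,\mathbb P\big(|\mathcal N(0,1)|\ge\varepsilon x\big).$$
Thus $v(\widehat\tau)/d_m^2$ is tight, and its limit laws have finite mean. As $v(\widehat\tau)\ge v(\lambda)$, we also get $\liminf nd_m^2>0$.

Let $Y_m=(\widehat A/A_m-1)/d_m$. It is tight, $\mathcal F_\lambda$-measurable and non-increasing in the $p$-values. By (6.5) and Lemma 6.1(a),
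$$\frac{\mathsf{FDP}_m-q_m}{q_md_m}=Y_m+\frac{M(\widehat\tau)-1}{d_m}+o_P(1).$$
Every subsequence has a further subsequence along which the following hold.

- The left side tends to $\mathcal N(\gamma,\Gamma)$, with $|\gamma|+\sqrt\Gamma=1$.
- $v(\widehat\tau)/d_m^2$ converges in law, and $v(\lambda)/d_m^2$ tends to some $s_0$.
- $Y_m+(M(\lambda)-1)/d_m\rightsquigarrow\mathcal N(0,c)$, where $c=0$ if $s_0=0$. This follows from (6.4) and Lindeberg's theorem.

Proposition 6.2 gives $\gamma=0$, hence $\Gamma=1$ and $c\le1$. It also gives $v(\widehat\tau)/d_m^2\to s_0+1-c$ in probability, and this constant is positive.

Let $t_m$ be a median of $\widehat\tau$. Along the further subsequence $v(\widehat\tau)/v(t_m)\to1$, and so $\widehat\tau/t_m\to1$. The latter convergence therefore holds along the whole sequence. Finally, $mt_m\to\infty$ because $R_m\to\infty$.

*(ii) implies (i) and (4.2).* By Lemma 6.4 we may take $t_m=\tau_m^\star$. Since $v(\tau^\star_m)\ge v(\lambda)$, Theorem 3.1(i) and (6.4) give
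$$\frac{\mathsf{FDP}_m}{q_m}-1=M(\tau_m^\star)-1+\beta_m\big(\widehat{\mathbb G}_m(\lambda)-G_m(\lambda)\big)+o_P\big(\sqrt{v(\tau_m^\star)}\big).$$
The main term is a sum of independent centered variables, each bounded by $O(1/(n\tau_m^\star))=o(\sqrt{v(\tau_m^\star)})$. As $\operatorname{Cov}(M(\tau_m^\star),\widehat{\mathbb G}_m(\lambda))=(1-\lambda)/m$, its variance is $b_m^2/q_m^2\ge v(\tau_m^\star)$. Lindeberg's theorem applies.

*(ii) implies (iii).* This follows from Lemma 6.4(a) and $\tau_m^\star/t_m\to1$.

*(iii) implies (ii) for concave $G_m$.* Write $\tau=\tau_m^\star$ and $H=m\Delta_m$, so that $H/\sqrt{m\tau}\to\infty$. The maximum $H$ of $h_m$ is attained in $[0,\tau)$. Hence $H\le mG_m(\tau)=m\tau/A_m$, and $m\tau\to\infty$. For $0<\varepsilon\le1/2$, concavity, $h_m(0)\ge0$ and $h_m(\tau)=0$ give
$$h_m((1-\varepsilon)\tau)\ge\varepsilon H,\qquad h_m(t)\le-\frac{\varepsilon Ht}{2\tau}\quad\text{for }t\ge(1+\varepsilon)\tau .$$
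On $[\tau,\lambda]$ we have $G_m(t)\le t/A_m$. Applying (6.6) on dyadic intervals, together with (6.4), yields
$$\sup_{\tau/2\le t\le\lambda}\frac\tau t\,\big|N(t)-mt/\widehat A-h_m(t)\big|=O_P(\sqrt{m\tau})=o_P(H).$$
So $|\widehat\tau/\tau-1|\le\varepsilon$ w.h.p. □

*Proof of Theorem 4.2.* We begin with (ii). By the almost sure representation theorem, we may assume that the two empirical processes converge uniformly almost surely. Then
$$\sqrt m\big(\widehat{\mathbb G}_m(t)-t/\widehat A\big)=\sqrt m\big(G(t)-t/A\big)+U_m(t),$$
where $U_m$ tends uniformly to $U(t)=\mathbb Z(t)+\beta t\,\mathbb Z(\lambda)/A$. The right side is eventually positive at any $t$ with $G(t)>t/A$, and at any $t\in\mathcal C$ with $U(t)>0$. Hence $\liminf\widehat\tau\ge\tau_\infty$.

Suppose that $\widehat\tau\to t>\tau_\infty$ along a subsequence. Eventually $G(\widehat\tau)\le\widehat\tau/A$. This forces $U_m(\widehat\tau)\ge0$ and $G(\widehat\tau)\to t/A$. By upper semicontinuity, $t\in\mathcal C$. Thus $G_1(\widehat\tau)\to G_1(t)$, and so $U(t)\ge0$. It follows that $\sup_{\mathcal C\cap[s,\lambda]}U=0$ for any rational $s\in(\tau_\infty,t)$.

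For fixed $s$ this event has probability zero. Indeed, on $[0,\lambda]$ the process $\mathbb Z_0(t)-t\mathbb Z_0(\lambda)/\lambda$ is independent of $\mathbb Z_0(\lambda)$. Given this process and $\mathbb Z_1$, the supremum is a strictly increasing function of $\mathbb Z_0(\lambda)$, which has a density. So $\widehat\tau\to\tau_\infty$ almost surely, and (ii) follows from (6.4) and (6.5).

If $0<\tau_-=\tau_+$, then $\tau_\infty$ is constant and the limit in (ii) is a non-degenerate normal law. Conversely, assume asymptotic normality. By Theorem 4.1, Lemma 6.4 applies, with $h_m(t)=m(G(t)-t/A)+O(1)$. Part (a) gives $\tau_-\ge(1-o(1))t_m>0$. Part (b) gives $\tau_+\le(1+o(1))t_m$. Hence $0<\tau_-=\tau_+$. □

### 6.3. Effective levels that depend on a crossing point

Assume Condition A.3, $u^\star=Q(0)>0$ and $G(\lambda)<r(\lambda)$. Then $G(u^\star)=r(u^\star)$. Since $G-r$ is upper semicontinuous, $Q$ is right-continuous, and the supremum defining $Q(\varepsilon)$ is attained when it is positive.

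Let $H$ be a bounded function with $Q(-\|H\|_\infty)>0$, and let $I=[Q(-\|H\|_\infty),Q(\|H\|_\infty)]$. Then
$$Q\big(\inf\nolimits_IH\big)\le\mathcal U_r(G+H)\le Q\big(\sup\nolimits_IH\big).\tag{6.11}$$
Indeed, the set $\{G+H\ge r\}$ contains the point $Q(\inf_IH)\in I$, and has no point to the right of $I$. Each of its points in $I$ is at most $Q(\sup_IH)$.

The next proof reduces the problem to a monotone function of one Gaussian variable, as in Smirnov's analysis of central order statistics [21].

**Lemma 6.5.** *Suppose that $Q$ is continuous at $0$, and let $\widehat u=\mathcal U_r(\widehat{\mathbb G}_m)$. Suppose that $\widehat\tau\to\tau^\star\in(0,1)$ in probability, and that $\widehat L=f(\widehat u)$ w.h.p., where $f$ is positive and $C^1$ near $u^\star$, with $f'(u^\star)>0$. Then $\sqrt m(\mathsf{FDP}_m-a_m)$ has a non-degenerate normal limit for some $a_m$ if and only if $Q$ is differentiable at $0$.*

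*Proof.* As $\varepsilon\downarrow0$, the points $Q(-\varepsilon)$ increase to $u^\star$ and satisfy $G>r$. So $G(u^\star-)\ge r(u^\star)=G(u^\star)$, and $G$ is continuous at $u^\star$. The empirical process is therefore asymptotically equicontinuous there. Put
$$Z_m=\sqrt m\big(\widehat{\mathbb G}_m-G\big)(u^\star),\qquad\zeta_m=\pi_0f(u^\star)\sqrt m\big(M(\tau^\star)-1\big),$$
$$\varphi_m(z)=\sqrt m\big(\pi_0f(Q(z/\sqrt m))-a_m\big).$$
On any compact set, $\varphi_m$ is non-decreasing for large $m$. By Theorem 3.1(ii) and (6.11), there are $\delta_m\to0$ and variables $D_m$ such that w.h.p.
$$\sqrt m(\mathsf{FDP}_m-a_m)=D_m+\zeta_m+o_P(1),\qquad\varphi_m(Z_m-\delta_m)\le D_m\le\varphi_m(Z_m+\delta_m).$$
Moreover $(Z_m,\zeta_m)\rightsquigarrow(Z,\zeta)$, a Gaussian pair whose covariance is a positive multiple of $u^\star\wedge\tau^\star-u^\star\tau^\star>0$. Write $\zeta=cZ+\zeta'$, with $c>0$ and $\zeta'$ independent of $Z$.

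If $Q$ is differentiable at $0$, take $a_m=\pi_0f(u^\star)$. The limit is $(\pi_0f'(u^\star)Q'(0)+c)Z+\zeta'$, which is normal and non-degenerate.

Conversely, assume a normal limit. By Helly's theorem, any subsequence has a further subsequence along which $\varphi_m$ tends to a non-decreasing $\varphi:\mathbb R\to[-\infty,\infty]$ at its continuity points. The limit law is then that of $(\varphi(Z)+cZ)+\zeta'$, so $\varphi$ is finite. By Cramér's theorem, $\varphi(Z)+cZ$ is normal.

A non-decreasing function that maps a non-degenerate normal law to a normal law is affine. So $\varphi$ is affine. Its slope $e\ge0$ is determined by the limiting variance $(e+c)^2\operatorname{Var}Z+\operatorname{Var}\zeta'$. Hence $\varphi_m(\pm1)-\varphi_m(0)\to\pm e$ along the whole sequence. By monotonicity, $f\circ Q$ is differentiable at $0$, and therefore so is $Q$. □

*Proof of Theorem 4.3.* Constant perturbations show that (iii) implies (ii). Under (ii), apply (6.11) to $sH_s$, where $s\to0$ and $H_s\to H\in C[0,1]$ uniformly. This gives (iii), with derivative $H\mapsto Q'(0)H(u^\star)$.

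W.h.p. $\widehat\tau<\lambda$, and then $R_m=mr(\widehat\tau)$. So $\widehat L=\ell_0+\ell_1\widehat\tau$ if also $R_m\ge1$. If $Q$ is continuous at $0$, then $\widehat\tau\to u^\star$ by (6.11), and Lemma 6.5 shows that (i) and (ii) are equivalent. It remains to prove that (i) implies this continuity.

Under (i), $R_m\to\infty$ in probability, because the limit has no atoms. W.h.p. $m\widehat\tau\ge\ell_0R_m$, so Lemma 6.1(a) gives $\mathsf{FDP}_m=\pi_0(\ell_0+\ell_1\widehat\tau)+o_P(1)$. Thus $\widehat\tau$ differs from a deterministic sequence by $o_P(1)$.

If $Q(0-)<t<u^\star$, then $G\le r$ on $[t,\lambda]$, and so
$$\liminf\mathbb P(\widehat\tau\le t)\ge\mathbb P\Big(\sup_{[t,\lambda]}\mathbb Z<0\Big)>0,\qquad\liminf\mathbb P(\widehat\tau\ge u^\star)\ge\mathbb P\big(\mathbb Z(u^\star)>0\big)=\tfrac12 .$$
This contradicts the concentration of $\widehat\tau$. So $Q$ is continuous at $0$. □

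*Proof of Theorem 4.4.* The convex function $u\mapsto u/\lambda-G(u)$ is negative on $(0,u^\star)$ and positive on $(u^\star,\lambda]$, with $u^\star<\lambda$. Its one-sided derivatives at $u^\star$ are therefore positive and finite, and $Q$ is its local inverse. So $Q$ is continuous at $0$, and it is differentiable there exactly when $G$ is differentiable at $u^\star$.

Likewise, $u/f(u^\star)-G(u)$ changes sign at a single point $\tau^\star\in(0,1)$, its only positive zero. By the Glivenko–Cantelli theorem, $\widehat u\to u^\star$ and $\widehat\tau\to\tau^\star$ in probability. Finally $\widehat L=f(\widehat u)$ w.h.p., and Lemma 6.5 applies. □

## References

[1] F. J. Anscombe. Large-sample theory of sequential estimation. *Proc. Cambridge Philos. Soc.* 48 (1952).

[2] Y. Benjamini and Y. Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B* 57 (1995).

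[3] Y. Benjamini, A. M. Krieger and D. Yekutieli. Adaptive linear step-up procedures that control the false discovery rate. *Biometrika* 93 (2006).

[4] G. Blanchard and E. Roquain. Adaptive false discovery rate control under independence and dependence. *J. Mach. Learn. Res.* 10 (2009).

[5] Z. Chi. On the performance of FDR control: constraints and a partial solution. *Ann. Statist.* 35 (2007).

[6] H. Cramér. Über eine Eigenschaft der normalen Verteilungsfunktion. *Math. Z.* 41 (1936).

[7] S. Delattre and E. Roquain. On the false discovery proportion convergence under Gaussian equi-correlation. *Statist. Probab. Lett.* 81 (2011).

[8] S. Delattre and E. Roquain. On empirical distribution function of high-dimensional Gaussian vector components with an application to multiple testing. *Bernoulli* 22 (2016).

[9] M. Ditzhaus and A. Janssen. On the consistency of adaptive multiple tests. arXiv:1801.02504 (2018).

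[10] S. N. Ethier and T. G. Kurtz. *Markov Processes: Characterization and Convergence.* Wiley (1986).

[11] J. A. Ferreira and A. H. Zwinderman. On the Benjamini–Hochberg method. *Ann. Statist.* 34 (2006).

[12] H. Finner, T. Dickhaus and M. Roters. On the false discovery rate and an asymptotically optimal rejection curve. *Ann. Statist.* 37 (2009).

[13] C. Genovese and L. Wasserman. A stochastic process approach to false discovery control. *Ann. Statist.* 32 (2004).

[14] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56 (1960).

[15] G. Izmirlian. Strong consistency and asymptotic normality for quantities related to the Benjamini–Hochberg false discovery rate procedure. *Statist. Probab. Lett.* 160 (2020). See also arXiv:1801.03989.

[16] V. Kleptsyn and A. Kurtzmann. A counterexample to the Cantelli conjecture through the Skorokhod embedding problem. *Ann. Probab.* 43 (2015).

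[17] D. M. Kluger and A. B. Owen. A central limit theorem for the Benjamini–Hochberg false discovery proportion under a factor model. *Bernoulli* 30 (2024).

[18] P. Neuvial. Asymptotic properties of false discovery rate controlling procedures under independence. *Electron. J. Stat.* 2 (2008).

[19] P. Neuvial. Asymptotic results on adaptive false discovery rate controlling procedures based on kernel estimators. *J. Mach. Learn. Res.* 14 (2013).

[20] E. Roquain and F. Villers. Exact calculations for false discovery proportion with application to least favorable configurations. *Ann. Statist.* 39 (2011).

[21] N. V. Smirnov. Limit distributions for the terms of a variational series. *Trudy Mat. Inst. Steklov.* 25 (1949).

[22] J. D. Storey, J. E. Taylor and D. Siegmund. Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. *J. R. Stat. Soc. B* 66 (2004).
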